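# Learning Parameter Regions in Hausdorff Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Can random points from an identified set or a confidence set reveal the parts of the set that no point comes near? In dimension $p$, the minima and maxima of the draws need on the order of $(4\epsilon)^{-p/2}$ draws, or more, to reach Hausdorff accuracy $\epsilon$, even for a ball. This paper shows that $(1/\epsilon)^{C\ln^2 p}$ draws from the inside suffice to recover the entire region when it is defined by well-conditioned analytic inequalities that bind with non-negligible frequency. The inequalities and the sampling density are unknown, and the region need not be convex. The reported set contains the true one with high probability, so confidence statements survive the approximation. We prove a matching lower bound: no algorithm can improve the order $\ln^2 p$ of the exponent, even for convex regions and nearly uniform draws. With infinitely differentiable inequalities in place of analytic ones, exponentially many draws are necessary. We also bound Hausdorff distance by misclassification error raised to a power of order $1/\ln p$, which is optimal. These results answer a question of Montiel Olea and Nesbit (2021). (JEL-Classification: C14, C15, C32)

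## 1 Introduction

Identified sets, confidence sets and credible sets are often reported by simulation. The researcher draws points from a set $S\subseteq\mathbb R^p$, evaluates a function of interest $\lambda$ at each one, and summarizes the *parameter region* $\lambda(S)$ by the smallest and largest values found.

Montiel Olea and Nesbit (2021), henceforth MN, analyze this practice as a learning problem. They show that a number of draws linear in the dimension of $\lambda$ yields a band that is likely to contain the next draw. They also point out that this guarantee says little about the endpoints of the band, which can be far from the true ones. They bound a relative Hausdorff distance when every coordinate of $\lambda(\theta)$ is exactly uniformly distributed, and they leave open a Hausdorff guarantee for a large class of sampling distributions (their Section 2.4.2).

To see the difficulty, let $S$ be a Euclidean ball. A uniform draw lands near the point with the largest first coordinate with a probability that is exponentially small in $p$. Any sample of moderate size therefore misses the parts of $S$ that determine the reported bounds. A useful guarantee must come from extrapolation. This paper shows that the extrapolation is possible and determines its cost.

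**Accuracy of the approximation:** We consider sets defined by unknown analytic inequalities, with a condition number $K$ that does not grow with $p$. The draws come from an unknown density whose logarithm has a Lipschitz constant polynomial in $p$. Each inequality must be close to binding for a non-negligible share of the draws. Theorem 1 shows that any two such sets satisfy

$$\text{Hausdorff distance}\ \leqslant\ C\,(\text{misclassification error})^{c/\ln p}. \tag{1}$$

**The number of draws:** Our algorithm keeps every candidate inequality that all draws satisfy and that enough draws nearly violate. It reports the set defined by these inequalities, slightly relaxed. Theorem 2 shows that, with high probability, this set contains $S$ and lies within $\epsilon$ of it. Theorem 3 gives a lower bound for every algorithm. Together they show that the sample complexity $m^*(\epsilon)$ satisfies

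$$\ln m^*(\epsilon)\ \asymp\ \ln^2 p\cdot\ln(1/\epsilon) \tag{2}$$

for large $p$ and $\exp(-p^{1/4})\leqslant\epsilon\leqslant\epsilon_0$. One factor $\ln p$ comes from (1). The other is the cost of learning an unrestricted analytic function to the accuracy that (1) demands.

**Earlier work:** Hausdorff rates for estimating a support are known under convexity or finite smoothness (Korostelev and Tsybakov (1993); Dümbgen and Walther (1996); Aamari, Aaron and Levrard (2021)). For full-dimensional sets, the exponent of $1/\epsilon$ in those results is linear in $p$. Lasserre and Putinar (2015) recover a polynomial boundary of known degree from exact moments. Work on learning from positive examples controls misclassification error (Kontonis, Tzamos and Zampetakis (2019); Lee, Mehrotra and Zampetakis (2026)). Vybíral (2014), Dong and Ma (2023), and Adcock, Brugiapaglia and Wang (2026) study recovery or extrapolation of very smooth high-dimensional functions from their *values*. Here neither function values nor points outside $S$ are observed. We know of no earlier Hausdorff bound that is subexponential in $p$ for a comparable nonparametric class of sets.

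Three ideas are borrowed. Intersecting the concepts that fit a sample goes back to Natarajan (1987). Lemma 1 is a variant of the Remez-type inequalities of Brudnyi and Ganzburg (1973) and Nazarov, Sodin and Volberg (2003). The lower bound hides a perturbation by correlating it with the sampling density, as Robins et al. (2009) do in semiparametric problems.

**Outline:** Section 2 states the results. Section 3 checks the assumptions in econometric examples. Section 4 concludes. All proofs are in Appendix A.

## 2 Theory

Let $p\geqslant2$ and fix any norm $\|\cdot\|$ on $\mathbb C^p$. Write $B(x,r)$ for the closed real ball, $B_{\mathbb C}(x,r)$ for the open complex ball, $\|\cdot\|_*$ for the dual norm on $\mathbb R^p$, $d_H$ for Hausdorff distance, and $|E|$ for Lebesgue measure.

Two known numbers describe the problem. The first, $K\geqslant2$, is held fixed. The second, $L\geqslant\max\{p,3\}$, may grow with $p$. Throughout, $c$ and $C$ are positive constants that depend *only on $K$* and may change from line to line.

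The parameter space $\Theta\subseteq\mathbb R^p$ is known and compact, and any two of its points are joined by a path in $\Theta$ of length at most $K$. Put $\Theta^\circ\equiv\{\theta\mid B(\theta,1/L)\subseteq\Theta\}$. Let $\mathcal H$ be the set of functions that are holomorphic on $\{z\in\mathbb C^p\mid\operatorname{dist}(z,\Theta)<1/K\}$, bounded there by one, and real at real points. Write $Z(g)\equiv\{\theta\in\Theta\mid g(\theta)=0\}$.

**Definition 1** (Regular restrictions). *A function $g\in\mathcal H$ is* regular *if*

1. *$Z(g)$ is nonempty and $\|\nabla g\|_*\geqslant1/K$ on it;*
2. *$\operatorname{dist}(\theta,Z(g))\leqslant K|g(\theta)|$ for all $\theta\in\Theta$;*
3. *any two points of $Z(g)$ are joined by a path in $Z(g)$ of length at most $K$.*

Let $\mathcal F$ be a known collection of regular functions. The leading case is the collection of all of them.

**Assumption 1.** *$S=\{\theta\in\Theta\mid g_j(\theta)\leqslant0,\ j=1,\dots,J\}$ for unknown $J\leqslant L$ and unknown $g_1,\dots,g_J\in\mathcal F$.*

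The econometrician observes only i.i.d. draws $\theta^{(1)},\dots,\theta^{(M)}$ from an unknown distribution $P$ on $S$.

**Assumption 2.** *$P=Q(\cdot\mid S)$ for some distribution $Q$ on $\Theta$ with $Q(S)\geqslant1/L$ and with a positive density $q$ such that $\ln q$ is $L$-Lipschitz.*

The distribution $Q$ can be the proposal of an accept-reject sampler, but it only has to exist. The density of $P$ may vary over $S$ by a factor exponential in $L$.

We call a restriction $g_j$ *visible* if

$$P\big(\theta\in\Theta^\circ,\ g_j(\theta)\geqslant-t\big)\geqslant t/L\qquad\text{for all }0<t\leqslant1/L.$$

Roughly, its slack has density at least $1/L$ near zero.

**Assumption 3.** *Every $g_j$ is visible, and $\operatorname{dist}(\theta,S)\leqslant K\max_jg_j(\theta)$ for all $\theta\in\Theta\setminus S$.*

The second part is a minorant condition of the kind used by Chernozhukov, Hong and Tamer (2007). Something like the first part is unavoidable. The restriction $p^{-1}\sum_i\theta_i\leqslant3/4$ changes the unit cube by $1/4$ in the sup norm, yet removes at most $e^{-p/8}$ of its volume.

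### 2.1 Learning $S$ from a small misclassification error

**Theorem 1.** *Suppose $S$ and $S'$ both satisfy Assumptions 1–3 with the same $Q$. Then*

$$d_H(S,S')\leqslant C\,Q(S\triangle S')^{c/\ln L}.$$

*Proof.* See Appendix A.3. □

If the two sets rarely disagree, their boundaries nearly coincide on part of some small ball. Analyticity carries this agreement along the whole boundary. The dimension enters only in passing from the small ball to a ball of fixed radius, and that step costs one logarithm.

### 2.2 Learning $\lambda(S)$ from the inside

**Definition 2** (Learning algorithm for regions). *Fix $\epsilon,t\in(0,1/2]$. Let $\mathcal G$ be a maximal subset of $\mathcal F$ whose distinct members differ by more than $t/2$ somewhere on $\Theta$. Keep $f\in\mathcal G$ if*

1. *$f(\theta^{(m)})\leqslant t$ for every $m$; and*
2. *at least $Mt/(4L)$ draws satisfy both $\theta^{(m)}\in\Theta^\circ$ and $f(\theta^{(m)})\geqslant-t$.*

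*Report*

$$\widehat S_M\equiv\{\theta\in\Theta\mid f(\theta)\leqslant\epsilon/(2K)\text{ for every kept }f\}.$$

The second requirement is essential. Many inequalities hold at every draw merely because they cut off a part of $S$ that the sampler rarely visits. Draws do not accumulate against such inequalities.

**Theorem 2.** *There is $C_1$, depending only on $K$, with the following property. Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$, and set $t=\epsilon^{C_1\ln L}$. If*

$$M\geqslant(160L/t)\ln(|\mathcal G|/\delta), \tag{3}$$

*then, with probability at least $1-\delta$,*

$$S\ \subseteq\ \widehat S_M\ \subseteq\ \{\theta\in\Theta\mid g_j(\theta)\leqslant\epsilon/K\text{ for every visible }g_j\}. \tag{4}$$

*Under Assumption 3, (4) implies $d_H(\widehat S_M,S)\leqslant\epsilon$. For every $\mathcal F$, condition (3) holds as soon as*

$$M\geqslant(1/\epsilon)^{C\ln p\,\ln L}\,\ln(2/\delta).$$

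*Proof.* See Appendix A.4. □

The theorem has three consequences.

First, $\lambda(S)\subseteq\lambda(\widehat S_M)$ for every $\lambda:\Theta\to\mathbb R^d$, injective or not. If Assumption 3 holds and each coordinate of $\lambda$ is $\Lambda$-Lipschitz, these two regions are within $\Lambda\epsilon$ in the sup norm, and so are their tightest bands. One sample serves all $\lambda$, and $d$ plays no role.

Second, the inclusion $S\subseteq\widehat S_M$ does not use Assumption 3. If $S$ is a confidence set of level $1-\alpha$ that always satisfies Assumptions 1 and 2, then $\lambda(\widehat S_M)$ has coverage at least $1-\alpha-\delta$.

Third, if $\mathcal F$ lies in a linear space of dimension $\nu$, a volume bound gives $|\mathcal G|\leqslant(1+4/t)^\nu$. Then $\nu L^{C\ln(1/\epsilon)}\ln(2/\delta)$ draws suffice. For fixed $\epsilon$, this is polynomial in $\nu$ and $L$.

### 2.3 How many draws are necessary

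In this subsection the norm is Euclidean, $\Theta=B(0,2)$, $K\geqslant200$, $L\geqslant p^2$, and $\mathcal F$ contains all regular functions. We say that an algorithm *finds the endpoint* if it estimates $\max_{\theta\in S}\theta_1$ within $\epsilon$ with probability at least $3/4$. This is weaker than learning $S$, or even its tightest band.

**Theorem 3.** *There are absolute constants $c_0,\epsilon_0,p_0>0$ such that the following holds for $p\geqslant p_0$ and $\exp(-p^{1/4})\leqslant\epsilon\leqslant\epsilon_0$. Any algorithm that finds the endpoint for every $(S,P)$ satisfying Assumptions 1–3 requires*

$$M\geqslant(1/\epsilon)^{c_0\ln^2p}.$$

*This remains true if $S$ is known to be convex, $J=1$, and the density of $P$ is within a factor $e^{2/p}$ of the uniform density.*

*Proof.* See Appendix A.5. □

Let $m^*(\epsilon)$ be the least $M$ for which some algorithm attains Hausdorff error $\epsilon$ with probability $3/4$, uniformly under Assumptions 1–3. For $L=p^a$ with fixed $a\geqslant2$, Theorems 2 and 3 prove (2), with constants depending only on $K$ and $a$.

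The next result explains the roles of extrapolation and analyticity.

**Proposition 1.** *Let the draws be uniform on the true region, and let $S_0=B(0,1/2)$.*

1. *If $S=S_0$, the sample maximum needs $M\geqslant\frac34(4\epsilon)^{-p/2}$ to find the endpoint.*
2. *There is a convex set $S_1$, defined by a $C^\infty$ function whose derivatives of each order are bounded independently of $p$, with the following property. For a fixed small $\epsilon$, finding the endpoint of both $S_0$ and $S_1$ needs $M\geqslant ce^{p/32}$.*
3. *In the range of Theorem 3, there is a set $S_1$ satisfying Assumptions 1–3 such that finding the endpoint of both $S_0$ and $S_1$ needs $M\geqslant p^{c\ln(1/\epsilon)}$. Moreover, for $L=p^2$ the exponent in Theorem 1 is optimal up to a constant.*

*Proof.* See Appendix A.6. □

## 3 Applications

### 3.1 Identified sets in sign-restricted SVARs

In a structural vector autoregression with $n\geqslant3$ variables, a sign restriction takes the form $a'Ob\geqslant0$, where $a,b$ are unit vectors and $O$ is orthogonal (Rubio-Ramírez, Waggoner and Zha (2010)). Consider $O\in SO(n)$; the other component is handled by flipping a column. Use the operator norm and set

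$$\Theta=\{OH\mid O\in SO(n),\ H=H',\ \|H-I\|\leqslant1/4\},\qquad g(X)=-\tfrac13\,a'X(X'X)^{-1/2}b.$$

Then $g(OH)=-a'Ob/3$, and $g$ is regular with $K=20$ for every $n$:

- Within complex distance $1/20$ of $\Theta$ we have $\|X'X-I\|\leqslant0.69$. The binomial series shows that $g$ is holomorphic there, with $|g|\leqslant1.3/(3\sqrt{0.31})<1$.
- A rotation in a plane containing $a$ and $Ob$ changes their angle at unit speed and moves $X$ at speed at most $5/4$. This gives parts 1 and 2 of Definition 1.
- Two zeros can be joined by shrinking $H$ to $I$, rotating on the left while fixing $a$, rotating on the right while fixing $b$, and expanding $H$. The length is at most $2\pi+1/2$. Any two points of $\Theta$ are joined by a path of length at most $\pi+1/2$.

Under the uniform distribution on $\Theta$, $O$ is Haar distributed and independent of $H$. Accepted Haar draws, multiplied by independent draws of $H$, thus satisfy Assumption 2 whenever the acceptance rate is at least $1/L$. Conclusion (4) then applies to any $J\leqslant L$ restrictions, on any number of shocks.

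### 3.2 Confidence sets and highest posterior density sets

**Proposition 2.** *Let $\Theta=B(0,2)$, $A\geqslant2$ and $K\geqslant4A$. Within distance $1/A$ of $\Theta$, let $g$ be holomorphic, bounded by one, and real at real points. Suppose $g$ is convex on $\Theta$, $\min_\Theta g\leqslant-1/A$, and $S=\{\theta\in\Theta\mid g(\theta)\leqslant0\}\subseteq B(0,1)$.*

1. *The function $g$ is regular.*
2. *If $Q$ is log-concave on $\Theta$ and $Q(S)=1-\alpha>0$, then $Q(g\geqslant-t\mid S)\geqslant\alpha t$ for $t\in(0,1]$. Hence Assumptions 2 and 3 hold if $\ln q$ is $L$-Lipschitz and $\min\{\alpha,1-\alpha\}\geqslant1/L$.*
3. *The uniform distribution on $S$ equals $Q(\cdot\mid S)$ for a log-concave $Q$ with $Q(S)=1/2$ and a $2pA^2$-Lipschitz log density.*

*Proof.* See Appendix A.7. □

The proposition covers Wald ellipses after an affine change of coordinates. For a region that is not an ellipse, consider a logit model with $T^{-1}\sum_ix_ix_i'=I$ and with fitted probabilities bounded away from zero and one. Let $\widehat\gamma$ be the maximum likelihood estimator. Consider the coefficients whose log-likelihood is within $\kappa p$ of the maximum, for fixed $\kappa>0$.

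Write $\gamma=\widehat\gamma+a\sqrt{p/T}\,\theta$, and suppose $T\geqslant9a^2p\max_i\|x_i\|^2$. Each index then changes by at most one for complex $\|\theta\|\leqslant3$. By Taylor's formula, the drop in log-likelihood is at most a constant times $a^2p$ in modulus on that ball, and at least a constant times $a^2p\|\theta\|^2$ on $\Theta$. For a large enough constant $a$, Proposition 2 therefore applies with $A$ independent of $p$ and $T$. Under a flat prior on $\Theta$ the same set is a highest posterior density set, and the log posterior is concave with a Lipschitz constant of order $p$.

## 4 Conclusion

Draws from inside a regular analytic region determine its whole shape long before they come close to all of it. The exponent of the Hausdorff sample complexity is of order $\ln^2p$, while minima and maxima require an exponent of order $p$.

The results have limits. Analyticity with a fixed $K$ is a substantive assumption. We count draws and not arithmetic operations, and the algorithm searches a very large finite set. The constants are large, so (2) describes growth with dimension and does not recommend a number of draws for small models. Finally, if $P$ is known to be exactly uniform, our results only place the exponent between $\ln p$ and $\ln^2p$.

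## A Appendix A

### A.1 Propagation of smallness

**Lemma 1.** *(a) Let $\varphi$ be holomorphic and bounded by one on a neighborhood of $\{u\in\mathbb C\mid|u|\leqslant3\}$. If $|\varphi|\leqslant h$ on a subset of $[0,1]$ of measure at least $\ell>0$, then $|\varphi(1)|\leqslant4h^{1/\log_2(11/\ell)}$.*

*(b) Let $G$ be holomorphic and bounded by one on $B_{\mathbb C}(x,12R)$. Suppose $|G|\leqslant h$ on $E\subseteq B(x,r)$, where $r\leqslant R$ and $|E|\geqslant\gamma|B(x,r)|>0$. Then $|G|\leqslant4h^{1/\log_2(99pR/(\gamma r))}$ on $B(x,R)$.*

*Proof.* (a) We may assume $0<h<1$. Let $n=\lfloor\ln(1/h)/\ln(11/\ell)\rfloor$. It suffices to show $|\varphi(1)|\leqslant2^{1-n}$, which is trivial for $n=0$.

Otherwise, choose greedily $n+1$ points of the closed set $\{u\in[0,1]\mid|\varphi(u)|\leqslant h\}$ with consecutive gaps at least $\ell/n$. At $u=1$, the Lagrange interpolant through these points is bounded by

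$$h\sum_{i=0}^n\frac{(n/\ell)^n}{i!\,(n-i)!}\leqslant h(2e/\ell)^n\leqslant2^{-n}.$$

Hermite's remainder formula on the circle $|u|=3$ bounds the interpolation error by $\frac32\,2^{-(n+1)}\leqslant2^{-n}$.

(b) Fix $y\in B(x,R)$ and let $W$ be uniform on $B(x,(1+1/p)r)$. For $0\leqslant u\leqslant r/(3pR)$, the point $W+u(y-W)$ is uniform on a ball that contains $B(x,r)$ and has at most three times its volume. It therefore lies in $E$ with probability at least $\gamma/3$.

By Fubini's theorem, for some realization $w$ the set of $u\in[0,1]$ with $w+u(y-w)\in E$ has measure at least $\gamma r/(9pR)$. For complex $|u|\leqslant3$ these points stay within $11R$ of $x$. Apply (a) to $u\mapsto G(w+u(y-w))$. □

By Cauchy's estimates, every $g\in\mathcal H$ has $\|\nabla g\|_*\leqslant K$ on $\Theta$. Within complex distance $1/(2K)$ of $\Theta$, its first and second derivatives have norms at most $2K$ and $16K^2$. Set

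$$\rho_0=1/(64K^5),\qquad\rho=\rho_0/(240K^2).$$

For $z\in\Theta$ and a unit vector $v$ we then have

$$|\partial_vg(w)-\partial_vg(z)|\leqslant1/(4K^3)\qquad\text{for all }w\in B_{\mathbb C}(z,\rho_0). \tag{5}$$

**Charts:** Let $f$ be regular and $z\in Z(f)$. Choose a real unit vector $v$ with $\partial_vf(z)\geqslant1/K$. For $w\in B_{\mathbb C}(z,30\rho)$ we have $|f(w)|\leqslant\rho_0/(4K)$. By (5), the map $u\mapsto u-f(w+uv)/\partial_vf(z)$ is a $\frac12$-contraction of the disc $|u|\leqslant\rho_0/2$ into itself. Its fixed point $\tau(w)$ is the uniform limit of the iterates started at zero, so $\tau$ is holomorphic and real at real points.

Put $\Pi(w)=w+\tau(w)v\in B_{\mathbb C}(z,\rho_0)$. Then

$$f\circ\Pi=0,\qquad|\tau(w)|\leqslant2K|f(w)|,\qquad\|\Pi(w)-z\|\leqslant(1+4K^2)\|w-z\|. \tag{6}$$

In particular, $\Pi$ fixes the zeros of $f$. By (5), $f$ is injective on each complex line parallel to $v$ within $B_{\mathbb C}(z,\rho_0)$, so $\Pi$ is constant along $v$. We call $(z,v,\Pi)$ a *chart* of $f$.

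**Lemma 2.** *Let $f$ be regular, $g\in\mathcal H$ and $z_0\in Z(f)$. Suppose $|g|\leqslant h$ at all zeros of $f$ in $B(z_0,\rho/2)$. Then $|g\circ\Pi|\leqslant Ch^c$ on $B(z,\rho)$ for every chart $(z,v,\Pi)$ of $f$.*

*Proof.* Take any chart at $z_0$. By (6), $|g\circ\Pi|\leqslant h$ on $B(z_0,\ell\rho)$, where $\ell=1/(2+8K^2)$. Lemma 1(a), applied along rays from $z_0$, gives $|g\circ\Pi|\leqslant4h^c$ on $B(z_0,\rho)$. Since $\Pi$ fixes zeros, the hypothesis now holds with $4h^c$ at every point of $Z(f)$ within $\rho/2$ of $z_0$. Part 3 of Definition 1 lets us reach any $z\in Z(f)$ in $\lceil2K/\rho\rceil$ such steps. □

### A.2 Restrictions that bind

The next lemma turns local agreement of two boundaries into a global inclusion of sets.

**Lemma 3.** *Let $f,g$ be regular, and let $(z_0,v_0,\Pi_0)$ be a chart of $f$. Suppose $|g\circ\Pi_0|\leqslant h$ on $B(z_0,\rho)$ and $\partial_{v_0}g(z_0)\geqslant-1/(4K^3)$. Then $f\leqslant Ch^c$ on $\{\theta\in\Theta\mid g(\theta)\leqslant0\}$.*

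*Proof.* Since $|f|\leqslant1$, we may assume that $h>0$ is below any given constant depending on $K$. Let $h_1=Ch^c$ be the bound from Lemma 2.

**The gradients point the same way:** Take any chart $(z,v,\Pi)$ of $f$. On $B(z,\rho)$, the function $g\circ\Pi$ is bounded by $h_1$, and its second derivative is bounded by $C$. Taylor's formula with step $\sqrt{h_1}$ bounds its gradient at $z$ by $C\sqrt{h_1}$. Computing this gradient gives

$$\|\nabla g(z)-u\nabla f(z)\|_*\leqslant C\sqrt{h_1}, \tag{7}$$

with $u=\partial_vg(z)/\partial_vf(z)$. Note that $|u|\leqslant K^2$.

Since $|g(z)|\leqslant h_1$, the point $z$ is within $Kh_1$ of $Z(g)$. Hence $\|\nabla g(z)\|_*\geqslant1/K-Ch_1$, and (7) yields $|u|\geqslant1/(2K^2)$.

Let $Z_\pm$ be the set of $z\in Z(f)$ at which (7) holds for some $u$ with $\pm u\in[1/(2K^2),K^2]$. These two sets are closed and cover $Z(f)$. They are disjoint because $\|\nabla f\|_*\geqslant1/K$ and $h_1$ is small. At $z_0$ the hypothesis gives $u\geqslant-1/(4K^2)$, and therefore $u\geqslant1/(2K^2)$. Since $Z(f)$ is connected, $Z(f)=Z_+$. We also obtain $\partial_{v_0}g(z_0)\geqslant1/(2K^3)$.

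**The function $f$ is small on $Z(g)$:** By (5), $\partial_{v_0}g\geqslant1/(4K^3)$ at the real points of $B_{\mathbb C}(z_0,\rho_0)$. If $w\in B(z_0,\rho)$ and $g(w)=0$, it follows that $\|w-\Pi_0(w)\|\leqslant4K^3h$, and so $|f(w)|\leqslant Ch$. Some point of $Z(g)$ lies within $Kh\leqslant\rho/2$ of $z_0$. Lemma 2, with $f$ and $g$ exchanged, gives $|f|\leqslant h_2\equiv Ch^c$ on $Z(g)$.

**The inclusion:** Put $\eta=2\max\{h_2,\sqrt{h_1}\}$. Suppose $\theta\in\Theta$ and $f(\theta)=\eta$. Choose $z\in Z(f)$ within $K\eta$ of $\theta$, and $u\geqslant1/(2K^2)$ as in (7). Expanding $g-uf$ around $z$ gives

$$g(\theta)\geqslant u\eta-h_1-C\sqrt{h_1}\,\eta-C\eta^2\geqslant\eta/(2K^2)-C\eta^2>0.$$

If $f(\theta)>\eta$, follow a path in $\Theta$ from $\theta$ toward $z_0$ until $f$ first equals $\eta$. On this part of the path $f>h_2$, so $g$ does not vanish. Thus $g(\theta)>0$ again. Hence $g(\theta)\leqslant0$ implies $f(\theta)<\eta$. □

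We can now show that a restriction against which the draws accumulate is nearly valid on all of $S$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, let $f$ be regular, and let $t\in(0,1)$. Define*

$$E_0=\{\theta\in S\cap\Theta^\circ\mid|f(\theta)|\leqslant t\},\qquad F=\{\theta\in S\mid f(\theta)>t\}.$$

*If $Q(E_0)\geqslant9Q(F)+t/(16L^2)$, then $f\leqslant Ct^{c/\ln L}$ on $S$.*

*Proof.* Put $r=\rho/(8L)$, $s=5Kt$ and $\beta=t/(32L^2)$. If $s>r/p$, then $t^{1/\ln L}\geqslant c$ and the claim is trivial. Assume $s\leqslant r/p$.

**Choosing a small ball:** For every measurable set $U$ and radius $a$, Fubini's theorem gives $\int Q(U\cap B(x,a))\,dx=Q(U)|B(0,a)|$. Since $(1+s/r)^p\leqslant3$, the function

$$x\mapsto Q(E_0\cap B(x,r))-3Q(F\cap B(x,r+s))-\beta Q(B(x,r))$$

has a positive integral over $\mathbb R^p$. Fix $x$ at which it is positive.

The ball $B(x,r)$ meets $\Theta^\circ$, so $B(x,2r)\subseteq\Theta$. On $B(x,2r)$, the density $q$ varies by a factor of at most $e^{4rL}\leqslant3$. Therefore

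$$|E_0\cap B(x,r)|>|F\cap B(x,r+s)|+(\beta/3)|B(x,r)|. \tag{8}$$

**Finding a true restriction nearby:** By part 2 of Definition 1, some $z\in Z(f)$ lies within $r+Kt\leqslant2r$ of $x$. Take a chart $(z,v,\Pi)$. By (5), $\partial_vf\geqslant1/(2K)$ on $B(x,2r)$.

Each $\theta\in E_0\cap B(x,r)$ thus has $f(\theta+sv)>t$. The shifted point is either in $F\cap B(x,r+s)$ or in $\Theta\setminus S$. Translation preserves volume. By (8), there is a restriction $g=g_j$ for which

$$E\equiv\{\theta\in E_0\cap B(x,r)\mid g(\theta+sv)>0\}\quad\text{satisfies}\quad|E|\geqslant\frac{\beta}{3L}|B(x,r)|.$$

On $E$ we have $g(\theta)\leqslant0<g(\theta+sv)$. This has two consequences. First, $\partial_vg>0$ somewhere in $B(x,2r)$, so $\partial_vg(z)\geqslant-1/(4K^3)$ by (5). Second, $|g|\leqslant Ct$ on $E$, and hence $|g\circ\Pi|\leqslant Ct$ on $E$ by (6).

**Thickening:** The function $g\circ\Pi$ is constant along $v$. The same bound therefore holds on the $\sigma$-compact set

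$$E^+=E+[0,r/p]\,v\ \subseteq\ B(x,r+r/p).$$

A line parallel to $v$ meets $E$ in a set of length at most $4Kt$. If it meets $E$ at all, it meets $E^+$ in a set of length at least $r/p$. Hence

$$|E^+|\geqslant\frac{r}{4Kpt}\,|E|\geqslant cL^{-5}|B(x,r+r/p)|.$$

The factor $t$ has canceled. Lemma 1(b), with $R=2\rho$, gives $|g\circ\Pi|\leqslant Ct^{c/\ln L}$ on $B(x,2\rho)\supseteq B(z,\rho)$. Since $g\leqslant0$ on $S$, Lemma 3 completes the proof. □

### A.3 Proof of Theorem 1

*Proof.* Take any $h>Q(S\triangle S')$ and put $t=11L^2h$. If $t>1/L$, then $h^{1/\ln L}\geqslant c$, and the bound follows from $d_H(S,S')\leqslant K$.

Otherwise, let $f$ be a restriction defining $S'$. Visibility and $Q(S')\geqslant1/L$ give

$$Q(\theta\in S'\cap\Theta^\circ,\ |f(\theta)|\leqslant t)\geqslant t/L^2=11h.$$

In the notation of Lemma 4, $Q(E_0)\geqslant10h$ and $Q(F)\leqslant h$. The lemma gives $f\leqslant Ct^{c/\ln L}\leqslant Ch^{c/\ln L}$ on $S$.

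This holds for every restriction of $S'$, so Assumption 3 yields $\operatorname{dist}(\theta,S')\leqslant Ch^{c/\ln L}$ for all $\theta\in S$. Exchange $S$ and $S'$, and let $h$ decrease to $Q(S\triangle S')$. □

### A.4 Proof of Theorem 2

**Lemma 5.** *For $t\leqslant1/2$, the set $\mathcal G$ is finite and $\ln|\mathcal G|\leqslant(1/t)^{C\ln p}$.*

*Proof.* Let $a=1/(8K)$. Suppose $g\in\mathcal H$ is bounded by $h$ on $B(\theta,a)$ for some $\theta\in\Theta$. Lemma 1(a), with $\ell=1/2$, bounds it by $4h^c$ on $B(\theta,2a)$. Iterating along paths of length at most $K$ gives $\sup_\Theta|g|\leqslant Ch^c$.

Fix $\theta_0\in\Theta$ and apply this to half the difference of two distinct members of $\mathcal G$. They must differ by at least $h\equiv t^C$ somewhere on $B(\theta_0,a)$. On that ball, the Taylor polynomial of degree $D$ of a function in $\mathcal H$ has error at most $\sum_{i>D}8^{-i}\leqslant8^{-D}$. Choose $D\leqslant C\ln(1/t)$ with $8^{-D}\leqslant h/4$.

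In the sup norm on $B(\theta_0,a)$, the Taylor polynomials of the members of $\mathcal G$ are then $h/2$-separated and bounded by two. They lie in a space of dimension at most $(p+1)^D$. A volume comparison gives $\ln|\mathcal G|\leqslant(p+1)^D\ln(1+8/h)$. □

*Proof of the theorem.* Call $f\in\mathcal G$ *good* if

$$P(f>t)\leqslant\frac t{160L}\qquad\text{and}\qquad P(\theta\in\Theta^\circ,\ f\geqslant-t)\geqslant\frac t{8L}.$$

If the first inequality fails, $f$ is kept with probability at most $e^{-Mt/(160L)}$. If the second fails, Chernoff's bound shows that $f$ is kept with probability at most $e^{-Mt/(24L)}$.

Take $C_1$ large enough that $t\leqslant\min\{1/L,\epsilon/K\}$. For each visible $g_j$, choose $f_j\in\mathcal G$ within $t/2$ of $g_j$ on $\Theta$. Then $f_j\leqslant t/2$ on $S$, and $P(\theta\in\Theta^\circ,f_j\geqslant-t)\geqslant t/(2L)$. So $f_j$ is good, and by Chernoff's bound it is dropped with probability at most $e^{-Mt/(16L)}$.

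By (3) and a union bound, with probability at least $1-\delta$ every kept function is good and every $f_j$ is kept. Assume this event occurs.

A good function satisfies

$$P(E_0)-9P(F)\geqslant\frac t{8L}-\frac{10t}{160L}=\frac t{16L}.$$

Multiplying by $Q(S)\geqslant1/L$ verifies the hypothesis of Lemma 4. On $S$, every kept function is therefore at most $C\epsilon^{cC_1}$, which is at most $\epsilon/(2K)$ for large $C_1$. This proves $S\subseteq\widehat S_M$.

If $\theta\in\widehat S_M$ and $g_j$ is visible, then $g_j(\theta)\leqslant f_j(\theta)+t/2\leqslant\epsilon/K$. This proves (4), and Assumption 3 gives the Hausdorff bound. The last claim follows from Lemma 5 and $L\leqslant1/t$. □

### A.5 Proof of Theorem 3

*Proof.* We add a bump to a ball and hide it behind random roughness of the boundary. Throughout, $\epsilon_0$ is small and $p_0$ is large. Let $D$ be the largest even integer with $6^{-D}>3200\epsilon$, and set

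$$k=\lfloor D\ln p/200\rfloor,\qquad\sigma=60^{-2k},\qquad\psi(\theta)=(\theta_1/3)^D/200.$$

We may assume $D\geqslant400$ and $k\geqslant\max\{D,\ln p\}$. We also have $60^k\leqslant p^{D/48}$ and $D\leqslant p^{1/4}$.

**Random roughness:** With independent standard normal coefficients, define

$$\xi(\theta)=2^k\sum_{i_1,\dots,i_k=1}^pa_{i_1\dots i_k}\theta_{i_1}\cdots\theta_{i_k}.$$

The covariance of $\xi(\theta)$ and $\xi(\tilde\theta)$ is $(4\theta'\tilde\theta)^k$.

The unit sphere has a $\frac12$-net with at most $5^p$ points. The norm of the multilinear form $a$ is at most $2^k$ times its largest absolute value on $k$-tuples from this net. By a union bound, the norm is at most $2^k\cdot4\sqrt{pk}$ on an event $\mathcal A$ of probability at least $0.99$. Splitting complex vectors into real and imaginary parts gives, on $\mathcal A$,

$$\sup_{z\in\mathbb C^p,\ \|z\|\leqslant3}|\xi(z)|\leqslant4\sqrt{pk}\,(12\sqrt2)^k\leqslant60^k. \tag{9}$$

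**The two regions:** For $i\in\{0,1\}$ define

$$g^i(\theta)=\tfrac1{10}\big(\theta'\theta-\tfrac14-\sigma\xi(\theta)-i\,\psi(\theta)\big),\qquad S^i=\{\theta\in\Theta\mid g^i(\theta)\leqslant0\}.$$

On $\mathcal A$, the perturbation $\sigma\xi+i\psi$ is bounded by $1/100$ on the complex ball of radius three. By Cauchy's estimate, $g^i$ is convex on $\Theta$, and Proposition 2 applies with $A=50$.

On $\mathcal A$ we also have $|\sigma\xi|\leqslant60^{-k}\leqslant6^{-D}/1600$. The endpoint of $S^0$ is thus at most $1/2+6^{-D}/1600$. Direct substitution shows that $(1/2+6^{-D}/800,0,\dots,0)\in S^1$. These two thresholds differ by more than $2\epsilon$.

**The two sampling densities:** Put

$$\mu(\theta)=\frac{(\min\{|\theta_1|,p^{-1/4}\}/3)^D}{200\sigma},\qquad V(\theta)=\max\{4\|\theta\|^2,1/2\}^k,$$

$$w_0=1,\qquad w_1=\exp\{-(\mu\xi+\mu^2/2)/V\}.$$

On $\Theta$, the supremum and the Lipschitz constant of $\mu$ are at most $p^{1/4-D/4+D/24}$. Those of $1/V$ are at most $60^k\leqslant p^{D/48}$, and on $\mathcal A$ so are those of $|\xi|$ and $\xi$. It follows that $\mu/\sqrt V\leqslant1/p$. On $\mathcal A$ it also follows that $|\ln w_1|$ and the Lipschitz constant of $\ln w_1$ are at most $5p^{1/4-D/6}\leqslant1/p$.

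Let $P^i$ have density proportional to $w_i$ on $S^i$. Take the distribution in part 3 of Proposition 2 and reweight it by $w_i$. On $\mathcal A$, the result gives $S^i$ probability at least $1/4$, and its log density is $(5000p+1)$-Lipschitz. Part 2 of that proposition, applied before reweighting, gives $P^i(g^i\geqslant-t)\geqslant t/4$. So, on $\mathcal A$, both pairs $(S^i,P^i)$ satisfy Assumptions 1–3 and the additional conditions of the theorem.

**Reduction to a test:** Consider the ellipsoid

$$\mathcal E=\{\theta\mid\|\theta\|^2-\theta_1^2/2\leqslant1/4+60^{-k}\}\subseteq B(0,1).$$

On $\mathcal A$, each $S^i$ lies in $\mathcal E$ and contains the centered ball of squared radius $1/4-60^{-k}$. Since $60^{-k}\leqslant p^{-4}$, we have $|S^i|\geqslant|\mathcal E|/2$.

Define experiment $i$ as follows. Draw $\xi$ and keep it hidden. Draw $N=100M$ independent uniform proposals from $\mathcal E$. Accept each proposal $\theta$ independently with probability $\min\{w_i(\theta)/2,1\}\mathbf 1\{\theta\in S^i\}$. Reveal the proposals and the acceptance indicators.

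Given $\xi$ in $\mathcal A$, the accepted points are i.i.d. from $P^i$, and the acceptance rate is at least $1/5$. By Markov's inequality, at least $M$ points are accepted with probability at least $0.95$. An algorithm that finds the endpoint from $M$ draws therefore identifies $i$ with error probability at most $0.01+0.05+0.25$. The total variation distance between the experiments must then be at least $0.38$.

**The experiments are close:** Suppose $N\leqslant p^{k/5}$. Call the proposals *typical* if each proposal $\theta$, and each other proposal $\tilde\theta$, satisfy

$$|\theta_1|\leqslant p^{-1/4},\qquad4\|\theta\|^2\geqslant1/2,\qquad|4\theta'\tilde\theta|\leqslant p^{-1/4}/2.$$

If $U$ is uniform on the unit ball and $\|v\|\leqslant1$, then $\Pr(|v'U|\geqslant s)\leqslant2e^{-ps^2/2}$. The ellipsoid $\mathcal E$ is the image of the unit ball under a linear map with singular values in $[1/2,1]$. The proposals therefore fail to be typical with probability at most $5N^2e^{-\sqrt p/128}$.

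Condition on typical proposals. At each of them, $\xi(\theta)\sim\mathcal N(0,V(\theta))$ and $\mu(\theta)=\psi(\theta)/\sigma$. The correlation matrix $\Gamma$ of the $N$ values of $\xi$ has off-diagonal entries of size at most $p^{-k/4}$. Thus $\|\Gamma-I\|_F\leqslant Np^{-k/4}\leqslant1/2$, and

$$\mathrm{KL}\big(\mathcal N(0,\Gamma)\,\|\,\mathcal N(0,I)\big)=-\tfrac12\ln\det\Gamma\leqslant\tfrac12\|\Gamma-I\|_F^2.$$

By Pinsker's inequality, replacing these values by independent normals with the same variances changes each experiment by at most $Np^{-k/4}/2$. The acceptance indicators then become independent, and it remains to compare their probabilities.

Put $y=(\|\theta\|^2-1/4)/\sigma$. Membership in $S^0$ means $\xi(\theta)\geqslant y$, and membership in $S^1$ means $\xi(\theta)+\mu(\theta)\geqslant y$. Weighting $\mathcal N(0,V)$ by $w_1$ produces $\mathcal N(-\mu,V)$. Hence

$$\mathbb E\big[w_1\mathbf 1\{\xi+\mu\geqslant y\}\big]=\Pr(\xi\geqslant y).$$

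The two acceptance probabilities thus differ only because of the truncation at one, and by at most $\mathbb E[w_1\mathbf 1\{w_1>2\}]$. This expectation equals $\Pr(\mathcal N(s^2/2,s^2)>\ln2)$ with $s=\mu/\sqrt V\leqslant1/p$, so it is at most $e^{-p^2/8}$.

Altogether, the total variation distance is at most

$$5N^2e^{-\sqrt p/128}+Np^{-k/4}+Ne^{-p^2/8}.$$

We have $\ln N\leqslant p^{1/4}\ln^2p$ and $Np^{-k/4}\leqslant p^{-k/20}$. The bound is therefore below $0.38$ for $p\geqslant p_0$, a contradiction. We conclude that $M>p^{k/5}/100\geqslant(1/\epsilon)^{c_0\ln^2p}$. □

### A.6 Proof of Proposition 1

*Proof.* 1. The cap $\{\theta\in S_0\mid\theta_1\geqslant1/2-\epsilon\}$ lies in a ball of radius $\sqrt\epsilon$, so its probability is at most $(4\epsilon)^{p/2}$. Apply a union bound.

For the other two parts, suppose $S_1\supseteq S_0$ and the endpoints differ by more than $2\epsilon$. Finding both endpoints forces the two sample distributions to be at total variation distance at least $1/2$. Hence

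$$M\,|S_1\setminus S_0|/|S_0|\geqslant1/2. \tag{10}$$

Both sets $S_1$ below lie in the ellipsoid $\|\theta\|^2-\theta_1^2/2\leqslant1/4$. By the tail bound in Appendix A.5, their portion with $|\theta_1|\geqslant s$ has volume at most $3e^{-ps^2/2}|S_0|$.

2. Let $\chi(x)=c\,e^{-1/(x-1/4)}$ for $x>1/4$, and $\chi(x)=0$ otherwise. Take $c$ small enough that $\chi(x)\leqslant x^2/2$ and $\chi''\leqslant1$. The set $S_1=\{\|\theta\|^2\leqslant1/4+\chi(\theta_1)\}$ is convex, and its endpoint exceeds $1/2$ by an amount independent of $p$. It differs from $S_0$ only where $\theta_1>1/4$. Apply (10).

3. Let $S_1=\{\theta\in\Theta\mid\|\theta\|^2\leqslant1/4+\psi(\theta)\}$, with $\psi$ and $D$ as in Appendix A.5. As shown there, the endpoints differ by more than $2\epsilon$. Splitting at $|\theta_1|=p^{-1/4}$ gives

$$\frac{|S_1\setminus S_0|}{|S_0|}\leqslant3e^{-\sqrt p/2}+(1+4p^{-D/4})^{p/2}-1\leqslant\epsilon^{c\ln p}.$$

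Proposition 2 verifies the assumptions, and (10) gives the bound on $M$.

Finally, take the distribution $Q$ constructed for $S_0$ in Appendix A.7. Its density is constant and maximal on $S_0$, so $Q(S_0\triangle S_1)\leqslant\epsilon^{c\ln p}$. By part 2 of Proposition 2, both sets satisfy Assumptions 1–3 with this $Q$. Since $d_H(S_0,S_1)>2\epsilon$, no exponent of larger order than $1/\ln p$ is possible in Theorem 1. □

### A.7 Proof of Proposition 2

*Proof.* 1. Let $\theta_*$ minimize $g$. Each ray from $\theta_*$ meets $Z(g)$ exactly once, at distance at most two. By convexity, the slope of $g$ along the ray is at least $1/(2A)$ from that point on. This gives the gradient bound, and the distance bound outside $S$.

Inside $S$, the distance to $Z(g)$ is at most two, which suffices where $g\leqslant-1/(2A)$. Where $g>-1/(2A)$, the slope along the ray is at least $1/(4A)$. In both cases $\operatorname{dist}(\theta,Z(g))\leqslant4A|g(\theta)|$.

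To join two zeros, intersect $S$ with a plane through them and $\theta_*$. In a normed plane, the perimeter of convex sets is monotone under inclusion, and the unit disc has perimeter at most eight (see Thompson (1996), Chapter 4). The section lies in a disc of radius two, so the shorter boundary arc between the zeros has length at most $8\leqslant K$.

2. Marginals of log-concave functions are log-concave (Prékopa (1973)). So $\Phi(u)=Q(g\leqslant u)$ is log-concave, with $\Phi(0)=1-\alpha$ and $\Phi(1)=1$. Therefore $\Phi(-t)\leqslant(1-\alpha)^{1+t}$, and

$$Q(g\geqslant-t\mid S)\geqslant1-(1-\alpha)^t\geqslant\alpha t.$$

Visibility follows because $S\subseteq\Theta^\circ$. The distance bound in Assumption 3 follows from part 1.

3. Let $Q_a$ have density proportional to $e^{-a\operatorname{dist}(\theta,S)}$ on $\Theta$. It is log-concave, its log density is $a$-Lipschitz, and $Q_a(\cdot\mid S)$ is uniform. Also $Q_0(S)\leqslant2^{-p}$.

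Since $\|\nabla g\|_*\leqslant A$ on $\Theta$, the set $S$ contains $B(\theta_*,A^{-2})$. Convexity gives $|S+B(0,s)|\leqslant(1+A^2s)^p|S|$. For $a=2pA^2$,

$$\int_{\mathbb R^p}e^{-a\operatorname{dist}(\theta,S)}d\theta=\int_0^\infty ae^{-as}\,|S+B(0,s)|\,ds\leqslant2|S|,$$

so $Q_a(S)\geqslant1/2$. By continuity, $Q_a(S)=1/2$ for some $a\leqslant2pA^2$. □
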